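# Sharp finite-sample rates for cumulative weighting optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Cumulative weighting optimization (CWO) improves a sampling distribution by distorting its tail probabilities with a concave function $w$. Lin and Marcus proved that the exact update converges to the optimum. For the Monte Carlo version they obtained convergence to a chain recurrent set, with no rate. We determine the error of the sampled, unprojected update for every bounded measurable objective and every deterministic schedule of gains and sample sizes. We assume that the sample sizes are bounded or that $w(p)=\lambda p-O(p^2)$ near zero. After $n$ steps the model concentrates at the scale of the top fraction $1/\Theta_n$ of the initial distribution, where $\Theta_n$ solves a scalar recursion. The upper and lower bounds are uniform over problems and schedules. When the initial distribution charges every near-optimal level, $\Theta_n\to\infty$ gives almost sure convergence to the global optimum. This survives projections and rounding errors whose gain-weighted losses are summable. Under the condition on $w$, the best error exponent of the unprojected update, per function evaluation and over all infinite deterministic schedules, is $(\sqrt\lambda-1)/(\sqrt\lambda+1)$. Finally, we show that kernel smoothing can break this barrier at a unique maximizer with power-law growth, and we find the resulting exponent.

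**Keywords** Stochastic optimization · Cumulative weighting · Convergence rate · Sample complexity

## 1 Introduction

Model-based methods optimize a black-box function by maintaining a probability distribution over solutions and shifting it toward the better samples. In the CWO method of Lin and Marcus [1], the shift depends only on ranks and is governed by a probability weighting function. The cross-entropy (CE) method corresponds to one choice of this function.

The main results of [1], Theorems 6 and 11, assert convergence to the optimal distributions, and stability, when the model is updated exactly. For the Monte Carlo version, Theorem 12 of [1] follows Hu, Hu and Chang [2] and gives convergence to a chain recurrent set of an ordinary differential equation. That set need not be optimal, and none of these theorems gives a rate. This paper extends the convergence and stability theorem to finite samples and determines how many samples it takes.

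Several lines of work are related. Global convergence of rank-based selection with an infinite population was studied by Zhang and Mühlenbein [3]. For parametric models, rank-based updates belong to information-geometric optimization [4], where recent results concern Gaussian models on quadratic functions or near local minima [5, 6]. Importance-weighted methods can converge globally, with growing [7] or fixed [8] sample sizes, but they weight samples by objective values. For discrete CE, Costa, Jones and Kroese [9] and Wu and Kolonko [10] give conditions on the gains under which an optimum is eventually sampled or the model degenerates.

The closest probabilistic results concern two types. Lamberton, Pagès and Tarrès [11] give separate sufficient conditions for failure and for success of the two-armed bandit algorithm, and these match for power gains. Sidorova [12] proves related results for time-dependent Pólya urns. Reinforcement of the fittest of several draws also appears in preferential attachment [13]. To our knowledge, these works contain neither matching finite-time bounds for arbitrary schedules nor an optimal schedule.

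Under the assumptions of Sects. 2 and 3, and for deterministic schedules, we prove the following.

1. An explicit number $\Theta_n$ determines the error of the unprojected update at every finite time, up to constants (Theorem 1).
2. Almost sure convergence on all problems is equivalent to $\Theta_n\to\infty$. It persists under disturbances with summable gain-weighted losses, including projection onto slowly refined histograms. Two samples per iteration suffice (Theorem 2).
3. If $w(p)=\lambda p-O(p^2)$, the optimal exponent of the unprojected update is $(\sqrt\lambda-1)/(\sqrt\lambda+1)$ when the budget is not known in advance, and $1$ when it is (Theorem 3).
4. With $N$ samples per iteration, harmonic gains and a suitable smoothing kernel, the exponent at a regular isolated optimizer is $Nw(1/N)-1$ (Theorem 4).

We make no claim about projection onto one fixed parametric family, such as the Gaussians.

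Two ideas are borrowed. Iterating a Laplace exponent backward in time is classical for branching processes and is used for urns in [12]. Comparing a survival probability with a conductance goes back to Lyons [14]; see also Kersting [15]. The additional steps here are a random correction of the exponent, which absorbs the nonlinearity of rank selection, and a moving threshold, which absorbs disturbances.

Section 2 states the problem, and Sect. 3 studies weighting functions applied to samples. Section 4 contains the convergence and stability analysis. Section 5 derives rates for specific algorithms.

## 2 Problem

Let $\mathbf X\subset\mathbf R^d$ be compact, and let $H$ be a bounded Borel function on $\mathbf X$ that we wish to maximize. After an affine rescaling, $0\le H\le1$. Put $y^*=\sup H$ and $\mathbf X^*=\{H=y^*\}$, which may be empty. An *upper level set* is a set of the form $\{H>y\}$ or $\{H\ge y\}$.

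The method produces random probability measures $P_0,P_1,\dots$ on $\mathbf X$, with $P_0$ given. We write $\bar H_k=\int H\,dP_k$. The symbols $\Pr$ and $\mathbb E$ refer to the randomness of the run.

**Definition 1** The measure $P_0$ is *admissible* if $P_0(H>y)>0$ for all $y<y^*$. A run *converges to the optimum* if $\bar H_k\to y^*$.

**Remark 1** Admissibility covers both settings of [1]. In the first, $P_0(\mathbf X^*)>0$. In the second, $P_0$ charges every neighborhood of an optimizer at which $H$ is continuous. Some such condition is needed, since every point mass is stationary under CWO. If $H$ is continuous, then by compactness $y^*-\int H\,dP$ tends to zero exactly when the Prohorov distance from $P$ to the set of measures on $\mathbf X^*$ does.

A *schedule* is a deterministic sequence of gains $\alpha_k\in(0,1)$ and sample sizes $N_k\in\{2,3,\dots,\infty\}$. The value $N_k=\infty$ denotes an exact update.

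## 3 Probability weighting functions

The following assumption holds throughout.

**Assumption 1** The function $w:[0,1]\to[0,1]$ is concave, nondecreasing and not the identity. It satisfies $w(0)=0$, $w(1)=1$ and $\lambda:=w'(0)<\infty$.

This includes every optimal-seeking function of [1]. It also includes the CE weighting $w(p)=\min\{p/\rho,1\}$ with elite fraction $\rho\in(0,1)$. Define

$$s=2w(1/2)-1\in(0,1],\qquad a_k=N_kw(1/N_k)-1,\qquad \beta_k=\alpha_k/N_k,$$

with $a_k=\lambda-1$ and $\beta_k=0$ when $N_k=\infty$. Concavity gives $s\le a_k\le\lambda-1$.

**Assumption 2** Either $\sup_kN_k<\infty$, or there is a constant $K_0$ such that

$$w(p)\ge\lambda p-K_0p^2,\qquad 0\le p\le1. \tag{1}$$

We put $K=2K_0$ if (1) holds, and $K=\lambda\sup_kN_k$ otherwise.

Condition (1) holds for the CE weighting and for the polynomial and exponential weightings of [1]. Remark 3 explains what remains true without Assumption 2.

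The next lemma describes the weight received by an upper level set of mass $p$.

**Lemma 1** *Write $N=N_k$ and $a=a_k$. Let $Y=w(B/N)$ with $B\sim\mathrm{Bin}(N,p)$, or let $Y=w(p)$ if $N=\infty$. For $t\ge0$:*

1. $\mathbb EY\ge p+sp(1-p)$.
2. *Under Assumption 2,* $\mathbb EY\ge(1+a)p-Kp^2$.
3. $-\log\mathbb Ee^{-tY}\ge \dfrac{t\,\mathbb EY}{1+\lambda t/N}$.
4. *If $p\le1/2$, then* $-\log\mathbb Ee^{-tY}\le\dfrac{(1+a)tp}{1+(1+a)t/(4N)}$.

*Proof* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p$. For finite $N$, represent $B/N$ as the average of $(\xi_i+\xi_j)/2$ over all pairs $i<j\le N$. For finite and infinite $N$ alike, Jensen's inequality gives

$$\mathbb EY\ge\mathbb E\,w\big((\xi_1+\xi_2)/2\big)=p+sp(1-p).$$

The other claims are immediate for $N=\infty$, so let $N$ be finite.

For claim 2, we check that

$$w(j/N)\ge(1+a)j/N-Kj(j-1)/N^2,\qquad j=0,\dots,N.$$

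Equality holds for $j\le1$. For $j\ge2$, the inequality follows from (1) and $j^2\le2j(j-1)$. If instead $K\ge\lambda N$, the right side is nonpositive for $j\ge2$. Now use $\mathbb E[B(B-1)]\le N^2p^2$.

For claim 3, let $F(t)=\mathbb Ee^{-tY}$, $B'\sim\mathrm{Bin}(N-1,p)$ and $Y'=w((B'+1)/N)$. Both $Y'/(B'+1)$ and $e^{-tY'}$ are nonincreasing functions of $B'$. The identity $\mathbb E[Bf(B)]=Np\,\mathbb Ef(B'+1)$ and Chebyshev's association inequality give

$$-F'(t)=Np\,\mathbb E\Big[\frac{Y'}{B'+1}e^{-tY'}\Big]\ge\mathbb EY\cdot\mathbb Ee^{-tY'}\ge\mathbb EY\cdot e^{-\lambda t/N}F(t).$$

The last step uses $Y'\le w(B'/N)+\lambda/N$ and the stochastic ordering $B'\le B$. Divide by $F$, integrate, and use $1-e^{-v}\ge v/(1+v)$.

For claim 4, put $v=(1+a)t/N$. We have $Y\le(1+a)B/N$, and the function $p\mapsto-\log(1-p(1-e^{-v}))$ is convex and vanishes at zero. Hence

$$-\log\mathbb Ee^{-tY}\le-2Np\log\frac{1+e^{-v}}2=Np\int_0^v\frac{2\,du}{1+e^u}\le Np\int_0^v\frac{du}{(1+u/4)^2}=\frac{Npv}{1+v/4}.\qquad\square$$

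Claim 3 is a case of the inequality for self-bounding functions of Boucheron, Lugosi and Massart [16]. The direct proof is included for completeness.

## 4 Convergence and stability analysis

Let $\mathcal F_k$ be the history before iteration $k$. Given $\mathcal F_k$, draw $N_k$ independent samples from $P_k$, and let $\hat P_k$ be their empirical measure. Give the $i$th best sample the weight $w(i/N_k)-w((i-1)/N_k)$. Ties may be broken or averaged; averaging gives Algorithm 4 of [1]. The resulting probability measure $Q_k$ satisfies

$$Q_k(U)=w(\hat P_k(U))\quad\text{for every upper level set }U. \tag{2}$$

If $N_k=\infty$, let $\hat P_k=P_k$, and let $Q_k$ be a reweighting of $P_k$ satisfying (2). The update is

$$P_{k+1}=(1-\alpha_k)P_k+\alpha_kQ_kM_k, \tag{3}$$

where the Markov kernel $M_k$ represents projection, smoothing or numerical error. The run is *undisturbed* if every $M_k$ is the identity. An undisturbed run with $N_k=\infty$ is the exact update (2) of [1].

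### 4.1 General theory

**Definition 2** For $\theta\ge0$, let

$$\psi_k(\theta)=\theta\Big(1-\alpha_k+\frac{\alpha_k(1+a_k)}{1+a_k\beta_k\theta}\Big)=\theta\Big(1+\alpha_ka_k\frac{1-\beta_k\theta}{1+a_k\beta_k\theta}\Big). \tag{4}$$

Set $\theta_{n,n}=1$ and $\theta_{k,n}=\psi_k(\theta_{k+1,n})$ for $k<n$. The *resolution* after $n$ steps is $\Theta_n=\theta_{0,n}$.

Each $\psi_k$ is increasing, with $\psi_k(1)\ge1$ and $\psi_k(\theta)\le(1+a_k\alpha_k)\theta\le\lambda\theta$. Thus $\theta_{k,n}\ge1$, and $\theta_{k,n}$ is nondecreasing in $n$. We write $\Theta_\infty=\lim_n\Theta_n$. The resolution depends on $w$ and the schedule, but not on $H$ or $P_0$.

The following lemma serves both the disturbed and the undisturbed analysis. In it, $v_k$ measures the mass of good solutions, and $z_k$ bounds the competition that they face.

**Lemma 2** *Let $(v_k)_{k\ge m}$ and $(z_k)_{k\ge m}$ be adapted processes in $[0,1]$, and put $\ell_k=\max\{1,1+a_k-Kz_k\}$. Suppose that for all $k\ge m$ and all $\mathcal F_k$-measurable $\eta\ge0$,*

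$$-\log\mathbb E[e^{-\eta v_{k+1}}\mid\mathcal F_k]\ge\eta v_k\Big(1-\alpha_k+\frac{\alpha_k\ell_k}{1+\lambda\beta_k\eta}\Big). \tag{5}$$

*Then, for $n\ge m$ and $L\ge0$,*

$$\Pr\Big(\sum_{k=m}^{n-1}\alpha_kz_k\le L\,\Big|\,\mathcal F_m\Big)\le\exp\Big(1-\frac s\lambda e^{-KL}\theta_{m,n}v_m\Big).$$

*Proof* Put

$$S_k=\sum_{j=m}^{k-1}\alpha_jz_j,\qquad \eta_k=\frac s\lambda e^{K(S_k-L)}\theta_{k,n}.$$

Both $S_{k+1}$ and $\eta_{k+1}$ are $\mathcal F_k$-measurable. Fix $k$ with $m\le k<n$, and write

$$D=1+a_k\beta_k\theta_{k+1,n},\qquad J=1-\alpha_k+\alpha_k\ell_k/D.$$

Since $\ell_k\ge1$ and $D\ge1$, we have $J\ge1/D$. Therefore

$$\theta_{k,n}/\theta_{k+1,n}\le J+K\alpha_kz_k/D\le Je^{K\alpha_kz_k},$$

which says that $\eta_{k+1}J\ge\eta_k$. On $\{S_{k+1}\le L\}$ we also have $1+\lambda\beta_k\eta_{k+1}\le D$, because $s\le a_k$. On that event, (5) gives

$$\mathbb E[e^{-\eta_{k+1}v_{k+1}}\mid\mathcal F_k]\le e^{-\eta_kv_k}.$$

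As $S_k$ is nondecreasing, $\mathbf 1_{\{S_k\le L\}}e^{-\eta_kv_k}$ is a supermartingale for $m\le k\le n$. Its final value is at least $e^{-1}\mathbf 1_{\{S_n\le L\}}$, since $\eta_n\le1$ on $\{S_n\le L\}$. Comparing with the value at time $m$ proves the claim. $\square$

We can now state the main theorem.

**Theorem 1** *Consider an undisturbed run. For every schedule, every $n$, and every upper level set $U$ with $p=P_0(U)$,*

$$\mathbb E\,P_n(U)\le5\,\Theta_np. \tag{6}$$

*If Assumption 2 holds and $p>0$, then also*

$$\mathbb E\,[1-P_n(U)]\le C\,(\Theta_np)^{-\gamma},\qquad\gamma=\frac s{2K}, \tag{7}$$

*where $C$ depends only on $s$, $\lambda$ and $K$.*

*Proof* Let $x_k=P_k(U)$. By (2), $x_{k+1}=(1-\alpha_k)x_k+\alpha_kY_k$. Given $\mathcal F_k$, the variable $Y_k$ has the law in Lemma 1 with parameter $x_k$.

Let $\tau$ be the first $k$ with $x_k>1/2$. For $k<\tau\wedge n$, Lemma 1(4) with $t=4\alpha_k\theta_{k+1,n}$ gives

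$$-\log\mathbb E[e^{-4\theta_{k+1,n}x_{k+1}}\mid\mathcal F_k]\le4\theta_{k,n}x_k.$$

Thus $Z_k=1-e^{-4\theta_{k,n}x_k}$, stopped at $\tau$, is a supermartingale. Since $\theta_{k,n}\ge1$,

$$Z_{\tau\wedge n}\ge(1-e^{-2})\min\{1,2x_{\tau\wedge n}\}\ge(1-e^{-2})x_n.$$

Also $Z_0\le4\Theta_np$ and $4/(1-e^{-2})<5$. This proves (6).

For (7), put $S_n=\sum_{k<n}\alpha_kx_k$. Lemma 1(1) gives

$$\mathbb E[1-x_{k+1}\mid\mathcal F_k]\le(1-x_k)(1-s\alpha_kx_k),$$

so $(1-x_k)e^{sS_k}$ is a supermartingale. By Lemma 1(1)–(3), condition (5) holds with $v_k=z_k=x_k$. Splitting according to whether $S_n>L$ and applying Lemma 2, we obtain

$$\mathbb E[1-x_n]\le e^{-sL}+\exp\Big(1-\frac s\lambda e^{-KL}\Theta_np\Big).$$

If $z=\Theta_np\ge1$, take $L=(\log z)/(2K)$. The right side becomes $z^{-\gamma}+\exp(1-s\sqrt z/\lambda)\le Cz^{-\gamma}$. If $z<1$, then (7) holds with any $C\ge1$. $\square$

The theorem has a simple form in terms of ranks. Draw $X_n$ from $P_n$, and define the *rank error* $R_n=P_0(H>H(X_n))$. This is the initial mass of the solutions that are better than $X_n$.

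**Corollary 1** *Suppose that Assumption 2 holds, the run is undisturbed, and $H$ has a continuous distribution under $P_0$. Then, for all $t>0$,*

$$\Pr(\Theta_nR_n\le t)\le5t,\qquad\Pr(\Theta_nR_n>t)\le Ct^{-\gamma}.$$

*In particular, the median of $R_n$ is of exact order $1/\Theta_n$, with constants depending only on $s$, $\lambda$ and $K$.*

*Proof* For $0<u\le1$, the set $\{x:P_0(H>H(x))\le u\}$ is an upper level set of $P_0$-mass $u$. Apply Theorem 1 with $u=t/\Theta_n$. The case $t>\Theta_n$ is trivial. $\square$

**Remark 2** In the continuous-time version of [1], the mass of an upper level set solves $\dot x=w(x)-x$. Its Euler scheme on $[0,t]$ is our recursion with $N_k=\infty$ and $\alpha_k=t/n$. The constants in Theorem 1 do not depend on $n$. Under (1), both bounds therefore pass to the flow, with resolution $e^{(\lambda-1)t}$. This supplies the exact rate in the setting of [1].

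### 4.2 Projections and other disturbances

We now allow $M_k$ to depend on the history and on the current sample. We require only that, for deterministic numbers $\delta_k\ge0$,

$$\int H(x')\,M_k(x,dx')\ge H(x)-\delta_k\quad\text{for all }x,\qquad\Delta:=\sum_k\alpha_k\delta_k<\infty. \tag{8}$$

**Theorem 2**

1. *(Stability) Under (8), for every schedule, every $P_0$ and every $\epsilon>0$,*
$$\Pr\Big(\sup_k\,(y^*-\bar H_k)\ge\epsilon\Big)\le\frac{y^*-\bar H_0+\Delta}{\epsilon}.$$
2. *(Convergence) Suppose that Assumption 2 and (8) hold, $P_0$ is admissible, and $\Theta_\infty=\infty$. Then $\bar H_k\to y^*$ almost surely.*
3. *(Converse) If $\Theta_\infty<\infty$, an undisturbed run converges to the optimum with probability at most $5\Theta_\infty P_0(\mathbf X^*)$. In particular, it fails almost surely when $P_0(\mathbf X^*)=0$.*

*Proof* Write $x_k(u)=P_k(H>u)$, so that $\bar H_k=\int_0^1x_k(u)\,du$. Put $g_k=\int_0^1x_k(u)(1-x_k(u))\,du$. By (2), (8) and Lemma 1(1),

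$$\mathbb E[\bar H_{k+1}\mid\mathcal F_k]\ge\bar H_k+s\alpha_kg_k-\alpha_k\delta_k.$$

Hence $y^*-\bar H_k+\sum_{j\ge k}\alpha_j\delta_j$ is a nonnegative supermartingale. The maximal inequality gives claim 1. We also obtain that, almost surely, $\bar H_k$ has a limit $\bar H_\infty$ and $\sum_k\alpha_kg_k<\infty$.

Claim 2 is trivial if $y^*=0$, so fix $y\in(0,y^*)$. We first show that

$$\sum_k\alpha_kx_k(y)<\infty\quad\text{almost surely on }\{\bar H_\infty<y\}. \tag{9}$$

On this event there are $0<u_0<u_1<y$ with $\bar H_k\le u_0$ for all large $k$. For such $k$ and for $u\in[u_1,y]$, Markov's inequality gives $x_k(y)\le x_k(u)\le u_0/u_1$. Thus $g_k\ge(y-u_1)(1-u_0/u_1)x_k(y)$, and (9) follows.

Next we show that the series in (9) diverges almost surely. Choose $y'\in(y,y^*)$, and then $m$ with $\lambda\sum_{k\ge m}\alpha_k\delta_k\le y'-y$. For $k\ge m$, define

$$y_k=y'-\lambda\sum_{j=m}^{k-1}\alpha_j\delta_j,\qquad V_k(u)=\int(H-u)_+\,dP_k,\qquad v_k=V_k(y_k),\qquad z_k=x_k(y).$$

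Then $y_k\ge y$, and $V_k(u)=\int_u^\infty x_k(t)\,dt$ is convex and nonincreasing. We verify (5).

Jensen's inequality and (8) give

$$\int(H(x')-u)_+\,M_k(x,dx')\ge(H(x)-\delta_k-u)_+.$$

Let $I=[y_{k+1}+\delta_k,1]$, which may be empty, and let $Y(u)=w(\hat P_k(H>u))$. Then

$$v_{k+1}\ge(1-\alpha_k)V_k(y_{k+1})+\alpha_k\int_IY(u)\,du.$$

Since $I$ has length at most one, Hölder's inequality in integral form gives

$$\log\mathbb E\big[e^{-t\int_IY(u)du}\mid\mathcal F_k\big]\le\int_I\log\mathbb E[e^{-tY(u)}\mid\mathcal F_k]\,du.$$

For $u\in I$ we have $x_k(u)\le z_k$, so Lemma 1(1)–(2) give $\mathbb E[Y(u)\mid\mathcal F_k]\ge\ell_kx_k(u)$. Put $D=1+\lambda\beta_k\eta$ and $J=1-\alpha_k+\alpha_k\ell_k/D$. Lemma 1(3) and the convexity of $V_k$ yield

$$\begin{aligned}
-\log\mathbb E[e^{-\eta v_{k+1}}\mid\mathcal F_k]
&\ge\eta\Big((1-\alpha_k)V_k(y_{k+1})+\frac{\alpha_k\ell_k}DV_k(y_{k+1}+\delta_k)\Big)\\
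&\ge\eta J\,V_k\Big(y_{k+1}+\frac{\alpha_k\ell_k\delta_k}{DJ}\Big)\ \ge\ \eta Jv_k.
\end{aligned}$$

The last step uses $DJ\ge1$, $\ell_k\le\lambda$ and $y_k=y_{k+1}+\lambda\alpha_k\delta_k$. This is (5).

By (3), $P_m\ge\prod_{k<m}(1-\alpha_k)\,P_0$, so admissibility gives $v_m>0$. Moreover, $\theta_{m,n}\ge\lambda^{-m}\Theta_n\to\infty$. Letting $n\to\infty$ and then $L\to\infty$ in Lemma 2 shows that $\sum_k\alpha_kx_k(y)=\infty$ almost surely. By (9), $\bar H_\infty\ge y$ almost surely. Letting $y\uparrow y^*$ proves claim 2.

For claim 3, convergence to the optimum implies $x_k(y)\to1$ for each $y<y^*$. By Fatou's lemma and (6), this has probability at most $5\Theta_\infty P_0(H>y)$. Let $y\uparrow y^*$. $\square$

**Example 1** Take nested finite partitions of $\mathbf X$ into cells of positive $P_0$-mass. Let $M_k(x,\cdot)$ be $P_0$ conditioned on the cell of the $k$th partition that contains $x$. Then $P_{k+1}$ is the histogram with the same cell probabilities as $(1-\alpha_k)P_k+\alpha_kQ_k$. This is the moment-matching, or Kullback–Leibler, projection used in [1], for the exponential family generated by the cell indicators. In (8), we may take $\delta_k$ to be the largest oscillation of $H$ on a cell.

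For instance, let $P_0$ be uniform on $[0,1]^d$, and take $N_k=2$ and $\alpha_k=1/(k+2)$. Use dyadic cells with diameter of order $\log^{-2}(k+2)$. Section 5.1 shows that $\Theta_\infty=\infty$. The projected algorithm therefore converges almost surely to the global optimum of every Lipschitz objective, using two samples and $O(\log^{2d}k)$ parameters at iteration $k$.

Condition (8) also covers rounding that lowers $H$ by at most $\delta_k$, and mixing with an arbitrary exploration distribution with weight $\delta_k$.

## 5 Algorithms and their rates

We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants. Let $\Pi_m=\prod_{k<m}(1-\alpha_k)$.

### 5.1 Monotone schedules

**Proposition 1** *Define*

$$\bar\Theta_n=\min_{0\le m\le n}\Big\{\sum_{k<m}N_k\Pi_k+\Pi_m\prod_{k=m}^{n-1}(1+a_k\alpha_k)\Big\}.$$

*Every schedule satisfies $\Theta_n\le(2/s)\bar\Theta_n$. If $\beta_k$ is nonincreasing, then also $\Theta_n\ge e^{-3\lambda^3/(2s)}\bar\Theta_n$.*

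*Proof* Write $\theta_k=\theta_{k,n}$. By (4), $\psi_k(\theta)\le(1-\alpha_k)\theta+2N_k/s$. Use this bound for $k<m$, and use $\psi_k(\theta)\le(1+a_k\alpha_k)\theta$ for $k\ge m$. This gives the upper bound.

For the lower bound, (4) gives

$$\begin{aligned}
\psi_k(\theta)&\ge(1-\alpha_k)\theta+N_k/2&&\text{if }\beta_k\theta\ge1/2,\\
\psi_k(\theta)&\ge(1+s\alpha_k/3)\theta&&\text{if }\beta_k\theta\le1/2.
\end{aligned} \tag{10}$$

Let $t_k=\beta_k\theta_{k+1}$ for $k<n$. If $t_{k+1}\ge1/2$, then

$$\theta_{k+1}\ge\psi_{k+1}\big(1/(2\beta_{k+1})\big)\ge1/(2\beta_{k+1})\ge1/(2\beta_k),$$

so $t_k\ge1/2$. Hence there is an $m\le n$ such that $t_k\ge1/2$ for $k<m$ and $t_k<1/2$ for $m\le k<n$. The first line of (10) gives

$$\Theta_n\ge\tfrac12\sum_{k<m}N_k\Pi_k+\Pi_m\theta_m.$$

This suffices if $m=n$. Otherwise, the second line of (10) gives

$$\sum_{k=m}^{n-1}\alpha_kt_k\le\frac{3\beta_m}s\sum_{k=m}^{n-1}(\theta_k-\theta_{k+1})\le\frac{3\beta_m\theta_m}s\le\frac{3\lambda t_m}{s}\le\frac{3\lambda}{2s}.$$

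For $m\le k<n$ we have $\theta_k/\theta_{k+1}\ge1$, so (4) yields

$$1+a_k\alpha_k\le\frac{\theta_k}{\theta_{k+1}}+\lambda^2\alpha_kt_k\le\frac{\theta_k}{\theta_{k+1}}e^{\lambda^2\alpha_kt_k}.$$

Multiplying these inequalities gives $\theta_m\ge e^{-3\lambda^3/(2s)}\prod_{k=m}^{n-1}(1+a_k\alpha_k)$. $\square$

It follows that, for nonincreasing $\beta_k$,

$$\Theta_\infty=\infty\quad\Longleftrightarrow\quad\sum_k\alpha_k=\infty\ \text{ and }\ \sum_kN_k\Pi_k=\infty. \tag{11}$$

Necessity follows by taking $m=0$ and $m=n$, and needs no monotonicity. For sufficiency, the sum in $\bar\Theta_n$ is large when $m$ is large, and the product tends to infinity for each fixed $m$. Series of the second kind in (11) already appear in [9, 11, 12].

**Remark 3** By Lemma 1(1), claim 2 of that lemma always holds with $a$ and $K$ both replaced by $s$. Hence (7) and Theorem 2(2) hold under Assumption 1 alone if $K=s$ and the resolution is computed with $a_k=s$. Proposition 1 remains valid after this replacement, and the series in (11) do not involve $a_k$. Thus, for nonincreasing $\beta_k$, these two series decide convergence for every weighting function allowed in [1].

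**Example 2** Let $N_k=N<\infty$, $a=Nw(1/N)-1$ and $\alpha_k=c/(k+k_0)$ with $k_0>c$. For $1\le m\le n$, we have $\Pi_m\asymp m^{-c}$ and $\prod_{k=m}^{n-1}(1+a\alpha_k)\asymp(n/m)^{ac}$. Proposition 1 gives

$$\Theta_n\asymp\begin{cases}n^{ac(1-c)/(1+ac)},&0<c<1,\\ \log n,&c=1,\\ 1,&c>1.\end{cases}$$

By contrast, take gains of order $k^{-\epsilon}$ with $0<\epsilon<1$ and polynomially growing sample sizes, as allowed in [1, Theorem 12]. Then $\sum_kN_k\Pi_k<\infty$, so Theorem 2(3) applies.

### 5.2 The optimal schedule

Small gains keep the initial distribution available for sampling, while large gains amplify good samples quickly. The next theorem finds the best balance. Assume that all $N_k$ are finite, and let $T_n=\sum_{k<n}N_k$ be the number of function evaluations.

**Theorem 3** *Let $\kappa=(\sqrt\lambda-1)/(\sqrt\lambda+1)$.*

1. *Every infinite schedule, monotone or not, satisfies*
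$$\liminf_{n\to\infty}\frac{\log\Theta_n}{\log T_n}\le\kappa.$$
2. *If (1) holds, the schedule $N_k=k+2$, $\alpha_k=\dfrac{2}{(\sqrt\lambda+1)(k+2)}$ satisfies $\Theta_n\asymp T_n^{\kappa}$.*
3. *Every schedule satisfies $\Theta_n\le(2/s)(T_n+1)$. For a horizon $n$ fixed in advance, put $q=1+s/6$, $\alpha_k=1/2$ and $N_k=\lceil q^{\,n-k}\rceil$ for $k<n$. Then $\Theta_n\asymp T_n\asymp q^n$.*

*Proof* For claim 1, let $\Gamma_n=\sum_{k<n}\alpha_k$ and $W_m=\sum_{k<m}N_ke^{-\Gamma_k}$. Proposition 1 implies

$$\Theta_n\le\frac2s\Big(W_m+e^{(\lambda-1)\Gamma_n-\lambda\Gamma_m}\Big),\qquad0\le m\le n. \tag{12}$$

Put $\tau=\limsup_n(\log T_n)/\Gamma_n$. If $\tau=\infty$, taking $m=0$ shows that the lower limit in claim 1 is zero.

Suppose that $\tau<\infty$, so that $\Gamma_n\to\infty$, and fix $\tau'>\tau$. There is a constant $C_1$ with $T_n\le C_1e^{\tau'\Gamma_n}$ for all $n$. Since each gain is less than one, the indices $k$ with $j\le\Gamma_k<j+1$ have total sample size at most $C_1e^{\tau'(j+2)}$. Therefore

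$$W_m\le C_2\sum_{0\le j\le\Gamma_m}e^{(\tau'-1)j}.$$

If $\tau<1$, choose $\tau'<1$. Then (12) with $m=n$ shows that $\Theta_n$ is bounded, and the claim follows.

If $\tau\ge1$, put $b=\tau'-1>0$, so that $W_m\le C_3e^{b\Gamma_m}$. Choose $m\le n$ with $|\Gamma_m-(\lambda-1)\Gamma_n/(\lambda+b)|\le1$. Then (12) gives

$$\log\Theta_n\le\frac{(\lambda-1)b}{\lambda+b}\,\Gamma_n+O(1).$$

Pass to a subsequence on which $(\log T_n)/\Gamma_n\to\tau$, and then let $\tau'\downarrow\tau$. With $b=\tau-1\ge0$, we obtain

$$\liminf_n\frac{\log\Theta_n}{\log T_n}\le\frac{(\lambda-1)b}{(\lambda+b)(1+b)}\le\frac{\lambda-1}{(\sqrt\lambda+1)^2}=\kappa.$$

The second inequality follows from $\lambda+b^2\ge2b\sqrt\lambda$.

For claim 2, put $c=2/(\sqrt\lambda+1)$. The sequence $\beta_k$ is decreasing, and (1) gives $a_k=\lambda-1-O(1/k)$. By Proposition 1,

$$\Theta_n\asymp\min_{1\le m\le n}\big\{m^{2-c}+m^{-c}(n/m)^{2(\sqrt\lambda-1)}\big\}.$$

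The first term increases in $m$ and the second decreases. They are equal at $m=n^{1-1/\sqrt\lambda}$, where both equal $n^{2\kappa}$. Finally, $T_n\asymp n^2$.

The first assertion of claim 3 is Proposition 1 with $m=n$. For the stated schedule, $\beta_kq^{n-k-1}\le1/2$. The second line of (10) and backward induction give $\theta_{k,n}\ge q^{n-k}$. Since $T_n\asymp q^n$, the claim follows. $\square$

Under (1) and the hypotheses of Corollary 1, the schedule in claim 2 has median rank error of order $T_n^{-\kappa}$. No deterministic schedule sustains a better exponent. For the CE weighting, $\kappa=(1-\sqrt\rho)/(1+\sqrt\rho)$, which is about $0.52$ when $\rho=0.1$. For the weighting $w(p)=1-(1-p)^2$ used in the experiments of [1], $\kappa=3-2\sqrt2\approx0.17$.

These statements concern a sample from the current model, which is the object studied in [1]. They do not concern the best point seen so far.

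### 5.3 Isolated optimizers

An undisturbed run makes no use of the geometry of $\mathbf X$. We now show that a disturbance allowed by Theorem 2 can make the method much faster.

Let $\mathbf X=[0,1]^d$ with the maximum norm, and let $P_0$ be uniform. Take $N_k=N<\infty$ and $\alpha_k=1/(k+2)$, and put $a=Nw(1/N)-1$. Then (3) becomes an average:

$$P_n=\frac1{n+1}\Big(P_0+\sum_{k<n}Q_kM_k\Big). \tag{13}$$

Define a kernel $G$ as follows. From $x$, choose an integer $i\ge0$ with probability $1/((i+1)(i+2))$. Propose a uniform point of $x+[-2^{-i},2^{-i}]^d$, and stay at $x$ if the proposal is outside $\mathbf X$. This kernel is symmetric, so it preserves $P_0$. With $n_j=2^{j^2}$ for $j\ge1$, set

$$M_k=(1-j^{-2})\,\mathrm{Id}+j^{-2}G\quad\text{if }n_j\le k<2n_j,\qquad M_k=\mathrm{Id}\quad\text{otherwise}. \tag{14}$$

Multiscale proposals of this kind are familiar from monotone random search [17]. Our purpose is to determine their effect on CWO, and we claim no advantage over such methods.

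**Assumption 3** There are $x^*\in\mathbf X$ and $c_1,c_2,\nu>0$ such that

$$c_1\|x-x^*\|^\nu\le y^*-H(x)\le c_2\|x-x^*\|^\nu,\qquad x\in\mathbf X.$$

This holds for a $C^2$ objective with a unique global maximizer, if that point is interior and the Hessian there is nonsingular. Any number of other local maxima is allowed. Write $\mathcal B(r)=\{x\in\mathbf X:\|x-x^*\|\le r\}$.

**Theorem 4** *The algorithm (13)–(14) has the following properties.*

1. *It converges almost surely to the optimum of every $H$ for which $P_0$ is admissible.*
2. *Under Assumption 3, $P_n(\mathcal B(n^{-b/d}))\to1$ almost surely for every $b<a$.*
3. *For every $b>a$, $\mathbb E\,P_n(\mathcal B(n^{-b/d}))\to0$. This remains true if (14) is replaced by any deterministic kernels that preserve $P_0$.*

*Proof* Condition (8) holds with $\delta_k=j^{-2}$ for $n_j\le k<2n_j$ and $\delta_k=0$ otherwise, because

$$\sum_{n_j\le k<n_{j+1}}\alpha_k\delta_k\le j^{-2}.$$

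Claim 1 follows from Theorem 2 and Example 2.

For claim 3, every sample weight is at most $w(1/N)$, so $Q_k\le(1+a)\hat P_k$. Induction in (3) gives the following inequality between measures:

$$\mathbb EP_n\le\prod_{k<n}(1+a\alpha_k)\,P_0\le Cn^aP_0.$$

Since $P_0(\mathcal B(r))\le(2r)^d$, the claim follows.

For claim 2, fix $0<b<a$ and an integer $j_0\ge1$. Below, the positive constants $c$ and $C$ may change from line to line but do not depend on $j$ or $j_0$. For $j\ge j_0$, put

$$r_j=(n_j/n_{j_0})^{-b/d},\qquad U_j=\{H\ge y^*-c_2r_j^\nu\},\qquad E_j=\{P_{n_j}(U_j)\ge1/2\}.$$

With $A=(c_2/c_1)^{1/\nu}$, we have $\mathcal B(r_j)\subset U_j\subset\mathcal B(Ar_j)$. The event $E_{j_0}$ is certain, since $U_{j_0}=\mathbf X$.

First we bound the mass that smoothing places in $U_{j+1}$. Let $i$ be the largest integer with $2^{-i}\ge\min\{1,(A+1)r_j\}$. Then $0\le i\le bj^2/d$ and $2^{-i}\le2(A+1)r_j$. For $x\in U_j$, the proposal cube at scale $i$ contains $\mathcal B(r_{j+1})$, whose volume is at least $r_{j+1}^d$. Hence

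$$G(x,U_{j+1})\ge cj^{-4}(r_{j+1}/r_j)^d\ge cj^{-4}4^{-bj},\qquad x\in U_j.$$

Condition on $\mathcal F_{n_j}$ and suppose that $E_j$ holds. By (13), $P_k(U_j)\ge1/4$ for $n_j\le k<2n_j$. For these $k$, the variable $Q_k(U_j)\in[0,1]$ has conditional mean at least $1/4$ given $\mathcal F_k$, by Lemma 1(1). Chebyshev's inequality for the sum of the martingale differences shows that

$$\sum_{n_j\le k<2n_j}Q_k(U_j)\ge n_j/8$$

with conditional probability at least $1-16/n_j$. In that case (13) and (14) give

$$P_{2n_j}(U_{j+1})\ge cj^{-6}4^{-bj}. \tag{15}$$

From time $2n_j$ to time $n_{j+1}$ the run is undisturbed. Apply Proposition 1 to this part of the schedule, keeping the original time index $m$. If $m\ge4n_j$, the sum in the minimum is at least $n_j$. If $m<4n_j$, the product term is at least $c(n_{j+1}/n_j)^a$. Therefore

$$\theta_{2n_j,n_{j+1}}\ge c\min\{2^{j^2},4^{aj}\}\ge c\,4^{aj}.$$

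Now apply (7) conditionally at time $2n_j$ and use (15). On $E_j$, we obtain

$$\mathbb E\big[1-P_{n_{j+1}}(U_{j+1})\mid\mathcal F_{n_j}\big]\le\epsilon_j:=\frac{16}{n_j}+C\big(j^{-6}4^{(a-b)j}\big)^{-\gamma}. \tag{16}$$

The sequence $\epsilon_j$ is summable. By Markov's inequality, the event $E=\bigcap_{j\ge j_0}E_j$ has probability at least $1-2\sum_{j\ge j_0}\epsilon_j$.

It remains to treat the intermediate times. For every upper level set $U$, (14) and Lemma 1(1) give

$$\mathbb E[1-P_{k+1}(U)\mid\mathcal F_k]\le1-P_k(U)+\alpha_k\delta_k.$$

The maximal inequality for nonnegative supermartingales and (16) then give, for each $\zeta>0$,

$$\Pr\Big(E_j\cap\Big\{\max_{n_{j+1}\le k\le n_{j+2}}\big(1-P_k(U_{j+1})\big)\ge\zeta\Big\}\Big)\le\frac{\epsilon_j+(j+1)^{-2}}\zeta.$$

By the Borel–Cantelli lemma, $\min_{n_j\le k\le n_{j+1}}P_k(U_j)\to1$ almost surely on $E$.

Let $b'<b$. Since $\log n_{j+1}/\log n_j\to1$, we have $U_j\subset\mathcal B(n^{-b'/d})$ for all large $j$ and all $n\in[n_j,n_{j+1}]$. Thus $P_n(\mathcal B(n^{-b'/d}))\to1$ with probability at least $1-2\sum_{j\ge j_0}\epsilon_j$. This event does not depend on $j_0$, so it has probability one. As $b'<b<a$ were arbitrary, claim 2 follows. $\square$

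Without smoothing, this schedule has resolution of order $\log n$. With smoothing, the model concentrates on a set of volume $n^{-a+o(1)}$, and $T_n=Nn$. Whenever $a>\kappa$, this exceeds the exponent of every undisturbed schedule. For example, the CE weighting with $\rho=1/N$ has $a=N-1$.

## 6 Conclusion

For deterministic schedules satisfying Assumption 2, the resolution $\Theta_n$ gives matching finite-time bounds for undisturbed CWO. It also decides whether the method converges almost surely on all problems. Convergence and stability persist under disturbances with summable gain-weighted losses, which yields a projected Monte Carlo algorithm that reaches the global optimum of every Lipschitz objective on a cube with two samples per iteration. Under (1), the best exponent for an undisturbed run with unknown budget is $(\sqrt\lambda-1)/(\sqrt\lambda+1)$. Smoothing can exceed this exponent at a regular isolated optimizer. Schedules chosen from the observed samples, and projections onto a fixed parametric family, are not covered by these results.

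## References

1. Lin, K., Marcus, S.I.: Cumulative weighting optimization. J. Glob. Optim. **65**, 487–512 (2016)
2. Hu, J., Hu, P., Chang, H.S.: A stochastic approximation framework for a class of randomized optimization algorithms. IEEE Trans. Autom. Control **57**, 165–178 (2012)
3. Zhang, Q., Mühlenbein, H.: On the convergence of a class of estimation of distribution algorithms. IEEE Trans. Evol. Comput. **8**, 127–136 (2004)
4. Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. J. Mach. Learn. Res. **18**(18), 1–65 (2017)
5. Kimura, R., Akimoto, Y.: Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026)
6. Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026)
7. Hu, J., Fu, M.C., Marcus, S.I.: A model reference adaptive search method for global optimization. Oper. Res. **55**, 549–568 (2007)
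8. Hu, J., Zhou, E., Fan, Q.: Model-based annealing random search with stochastic averaging. ACM Trans. Model. Comput. Simul. **24**(4) (2014)
9. Costa, A., Jones, O.D., Kroese, D.: Convergence properties of the cross-entropy method for discrete optimization. Oper. Res. Lett. **35**, 573–580 (2007)
10. Wu, Z., Kolonko, M.: Asymptotic properties of a generalized cross-entropy optimization algorithm. IEEE Trans. Evol. Comput. **18**, 658–673 (2014)
11. Lamberton, D., Pagès, G., Tarrès, P.: When can the two-armed bandit algorithm be trusted? Ann. Appl. Probab. **14**, 1424–1454 (2004)
12. Sidorova, N.: Time-dependent Pólya urn. arXiv:1807.04844 (2018)
13. Freeman, N., Jordan, J.: Extensive condensation in a model of preferential attachment with fitnesses. arXiv:1812.06946 (2018)
14. Lyons, R.: Random walks, capacity and percolation on trees. Ann. Probab. **20**, 2043–2088 (1992)
15. Kersting, G.: A unifying approach to branching processes in a varying environment. J. Appl. Probab. **57**, 196–220 (2020)
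16. Boucheron, S., Lugosi, G., Massart, P.: A sharp concentration inequality with applications. Random Struct. Algorithms **16**, 277–292 (2000)
17. Zhigljavsky, A., Žilinskas, A.: Stochastic Global Optimization. Springer, New York (2008)
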